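# Private Iterates Rule Out Linear Time in Nonsmooth Stochastic Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth convex-concave losses, output perturbation attains the optimal differentially private duality gap, up to logarithmic factors, in near-linear time. For nonsmooth losses all known algorithms are superlinear. We prove that this is unavoidable in high dimension for every algorithm whose sequence of query points is $(\varepsilon,\delta)$-differentially private. Such an algorithm may correlate its noise, subsample secretly, reuse samples and keep arbitrary non-private state. For constant $\varepsilon$ and dimension $d\ge\mathrm{poly}(1/\alpha)$, it needs $\tilde\Omega(\sqrt d/\alpha^2)$ subgradients to reach duality gap $\alpha$, although $\tilde O(\sqrt d/\alpha)$ samples suffice. Noisy gradient descent ascent matches this bound. If the sample indices are released as well, near-linear time is impossible for all $n^{1+\Omega(1)}\le d\le n^{2-\Omega(1)}$, and output perturbation is polynomially faster than every such method on a class of smooth problems. The nonsmooth question remains open for algorithms that protect only their final output.

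## 1 Introduction

Differential privacy (DP) [1] limits what a trained model reveals about any one sample. For Lipschitz convex losses, $n$ samples and dimension $d$, the best excess risk under $(\varepsilon,\delta)$-DP is $\tilde\Theta(1/\sqrt n+\sqrt d/(n\varepsilon))$ [2, 3]. Much later work asks how many gradients are needed to reach this rate. For smooth minimization, $O(n)$ suffice [4].

The same statistical rate holds for differentially private stochastic minimax optimization (DP-SMO),
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\;F(x,y)\triangleq\mathbb E_\xi[f(x,y;\xi)],$$
where each loss is convex-concave [5–8]. Zhang, Thekumparampil, Oh and He [7] attained it with $\tilde O(n)$ gradients for smooth losses, and left nonsmooth DP-SMO and variational inequalities open. The best known nonsmooth complexity for constant $\varepsilon$ is $\tilde O(\min\{n^{3/2},n^2/\sqrt d\})$, using noisy stochastic gradient descent ascent (SGDA) [8].

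Output perturbation is expensive without smoothness, because it must solve empirical problems to high accuracy. One might instead improve noisy SGDA with tools that helped for minimization: correlated noise [9], momentum and gradient differences [10], or reweighted queries around private centers [11]. With all of these tools, the points at which gradients are evaluated are themselves private. We show that this property alone forces superlinear time. Our contributions are as follows.

- **A tight lower bound.** In high dimension, every algorithm with private iterates needs $\tilde\Omega(\sqrt d/\alpha^2)$ subgradients to reach weak duality gap $\alpha$ (Theorem 1). At the optimal rate this is $\tilde\Omega(n^2/\sqrt d)$, which matches [8].
- **A superlinear bound in moderate dimension.** If the sample indices are released along with the iterates, then $\tilde\Omega(n(d/n)^{1/7})$ subgradients are needed already for $d\ge n^{1+\Omega(1)}$ (Theorem 2).
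- **A separation from output perturbation.** For the same algorithms, the bound of Theorem 1 holds on smooth problems that the method of [7] solves in near-linear time (Theorem 3).

**Table 1.** Gradient complexity of reaching gap $\tilde O(\sqrt d/n)$ with $\varepsilon=1$, $\delta=n^{-2}$ and $d\le n^{2-\nu}$, for fixed $\nu>0$. Definition 2 gives the three privacy notions.

| Losses | What is private | Dimension | Upper bound | Lower bound |
|---|---|---|---|---|
| Nonsmooth | Iterates | $d\ge n^{16/9}$ | $\tilde O(n^2/\sqrt d)$ [8] | $\tilde\Omega(n^2/\sqrt d)$, Cor. 1 |
| Nonsmooth | Schedule | $n^{1+\nu}\le d\le n^{16/9}$ | | $\tilde\Omega(n(d/n)^{1/7})$, Thm. 2 |
| $(n/\sqrt d)^{10}$-smooth | Schedule | $d\ge n^{21/11}$ | | $\tilde\Omega(n^2/\sqrt d)$, Thm. 3 |
| $(n/\sqrt d)^{10}$-smooth | Output | $d\ge n^{21/11}$ | $\tilde O(n)$ [7] | |

**Related Works:** The closest work is by Menart and Nikolov [12]. They state a bound $\Omega(\min\{\sqrt d/\alpha^2,d/\log(1/\alpha)\})$ for nonsmooth *minimization* when the optimizer receives only messages that are each a zero-concentrated-DP function of one minibatch. Their statement concerns a smaller class of problems and a wider range of dimensions than ours. Our model puts no condition on individual messages, allows gradients to be stored and combined arbitrarily, and requires only approximate DP of the whole trajectory. For example, it contains the method of [11], which lies outside their model. We do not use their theorem, and Remark 2 describes a difficulty with their instance. Oracle lower bounds under local privacy appear in [13].

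We borrow several tools. Randomly rotated chains are standard in oracle complexity [14, 15]. A "wall" that hides the chain at badly placed queries is due to Bubeck et al. [16], and [12] supports a wall on a hidden subspace. Our correlation tests come from fingerprinting arguments [17, 18]. The underlying game, "guess the larger number", is classical (see, e.g., [19]). What we add is an encoding of this game in which each new direction is revealed only under a proportionate amount of sample-specific noise, together with an analysis that tolerates secret sample indices.

**Notations:** We write $\|\cdot\|$ for the Euclidean or operator norm, $P_E$ for the orthogonal projection onto $E$, and $w_+=\max\{w,0\}$. The letters $c,C$ denote positive absolute constants. Tildes hide logarithmic factors.

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 1.** A randomized map $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in\mathcal E)\le e^\varepsilon\,\mathbb P(\mathcal M(S')\in\mathcal E)+\delta$ for all events $\mathcal E$ and all datasets $S,S'$ that differ in one entry.

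We use privacy only through the next fact, which follows by conditioning on both datasets.

**Lemma 1.** Let $S=(\xi_1,\dots,\xi_n)$ be i.i.d., and let $S^{(j)}$ be $S$ with $\xi_j$ redrawn independently. If $\mathcal M$ is $(\varepsilon,\delta)$-DP, then for every event $\mathcal E$,
$$\mathbb P\big((S,\mathcal M(S))\in\mathcal E\big)\le e^\varepsilon\,\mathbb P\big((S,\mathcal M(S^{(j)}))\in\mathcal E\big)+\delta .$$

### 2.2 Stochastic Minimax Optimization

The domains $\mathcal X,\mathcal Y$ are closed convex subsets of the unit ball of $\mathbb R^d$. An *instance* consists of 1-Lipschitz convex-concave losses $f(\cdot,\cdot;\xi)$, a distribution of $\xi$, and a deterministic first-order oracle. On a call $(j,x,y)\in[n]\times\mathcal X\times\mathcal Y$, the oracle returns $f(x,y;\xi_j)$, a subgradient in $x$ and a supergradient in $y$.

An algorithm sees the data only through this oracle. It makes $Q$ calls, each chosen as an arbitrary measurable function of its coins and of all earlier answers. It then outputs $(\tilde x,\tilde y)\in\mathcal X\times\mathcal Y$. Its *population weak duality gap* is
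$$\max_{y\in\mathcal Y}\mathbb E[F(\tilde x,y)]-\min_{x\in\mathcal X}\mathbb E[F(x,\tilde y)].$$
The strong gap is at least as large, so our lower bounds apply to it too.

**Definition 2.** An algorithm has

- a *private output* if $(\tilde x,\tilde y)$ is $(\varepsilon,\delta)$-DP on every instance;
- *private iterates* if the list of all query points, together with the output, is $(\varepsilon,\delta)$-DP on every instance;
- a *private schedule* if this list remains $(\varepsilon,\delta)$-DP when the sample indices are added to it.

Subsampled noisy SGDA has private iterates. So does any protocol in which clients evaluate gradients at points broadcast by a server whose view is DP. Correlated-noise methods that read the data in a public order have a private schedule.

## 3 A Game That Reveals Its Coordinates Slowly

We begin with a deterministic convex-concave function, which is the core of all our instances.

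### 3.1 Construction

Two players each name an element of $\{0,1,\dots,N,\infty\}$, and the larger one wins. For mixed strategies $\pi,\pi'$, the first player's loss is
$$\mathsf G(\pi,\pi')=\mathbb P(u'>u)-\mathbb P(u'<u),\qquad (u,u')\sim\pi\otimes\pi'.$$
Let $s_i=\pi_i+\dots+\pi_N$ be the finite tail of $\pi$, and define $s_i'$ likewise. Set
$$A=2^{13},\qquad h=\lceil\log_2(256N)\rceil,\qquad \tau=2^{-h}\in\big(\tfrac1{512N},\tfrac1{256N}\big].$$
For $i\in[N]$, let the *level* $l(i)\in[h]$ be congruent to $i$ modulo $h$, and put $c_i=2^{2-l(i)}$ and $o_i=\tau i/(8N)$.

Each player has a *position* $p=(z,b,w)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$. The coordinate $z_i$ is a budget for $s_i$, which may be exceeded by paying for an overdraft $e_i$. With $r_i=s_i-z_i-e_i-\tau/4$, define the cost
$$H(\pi,e;p)=A\sqrt{1+\|e\|^2+\pi_\infty^2/8+w_+^2}-\pi_\infty+4\tau\sum_{i=1}^Ns_i+\sum_{l=1}^h\Big(\max_{i:\,l(i)=l}\big[c_i(r_i+o_i)-b_i\big]\Big)_+ .$$
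Let $\bar H(\pi;p)$ be its minimum over all $e\in\mathbb R^N$ satisfying $r_i\le0$ for every $i$. Finally, let
$$\Phi(p,p')=\min_\pi\max_{\pi'}\big[\mathsf G(\pi,\pi')+\bar H(\pi;p)-\bar H(\pi';p')\big].$$

The coordinate $w$ is the height of the wall. When it is large, playing $\infty$ is cheap and the escalation stops. The last term of $H$ is a mask: it enforces the $i$-th budget through the combination $c_iz_i+b_i$ as long as the required multiplier is below $c_i$.

### 3.2 Properties

Throughout, $N$ exceeds a large absolute constant.

**Lemma 2.** We have $\Phi(p,p')=-\Phi(p',p)$. The function $\Phi(\cdot,p')$ is convex and nondecreasing in $w$. It changes by at most $A\|\Delta z\|+h\|\Delta b\|_\infty+A|\Delta w|$ under a change of $p$. For $p^*=(\mathbf 1,0,0)$, we have $\Phi(p,p^*)\ge-1/32$ for all $p$, and $\Phi(p,p^*)\ge15/16$ if $z_N\le\tau/4$.

Thus a good solution must reach the last coordinate. The next lemma limits how quickly that can happen. Let $i_0\ge 0$ be a multiple of $h$ with $i_0+h<N$. Call $p$ *$i_0$-confined* if
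$$|z_{i_0+l}|\le\frac{2^{-l}(1+w_+)}{A}\ \ (l\in[h]),\qquad |z_i|\le\frac{\tau}{16}\ \ (i>i_0+h),\qquad \|b\|_\infty\le\frac{\tau^2}{8N}.\tag{1}$$

**Lemma 3.** If $p$ and $p'$ are $i_0$-confined, then every subgradient $(g^z,g^b,g^w)$ of $\Phi(\cdot,p')$ at $p$ satisfies
$$g^z_i=c_i\,g^b_i\quad(i_0<i\le i_0+h),\qquad g^z_i=g^b_i=0\quad(i>i_0+h).$$

*Proof Sketch.* The gain from playing $i$ or a larger finite number instead of $i-1$ is at most $2s'_{i-1}$. This bounds the overdraft that a player will pay for. Both players' tails, and hence their multipliers, therefore decay geometrically along the block. Each multiplier stays below $c_i$, so only the mask acts. Appendix A proves both lemmas. ∎

## 4 Lower Bounds for Differentially Private Stochastic Minimax Optimization

We call $\varepsilon=1$, $\delta=n^{-2}$ the *standard setting*. In that setting, a gap is *near-optimal* if it is at most $(\sqrt d/n)\log^{C_0}n$ for a fixed constant $C_0\ge3$. We also fix $\nu>0$ and take $n$ large.

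### 4.1 A Tight Bound for Nonsmooth Convex-Concave Functions

**Theorem 1.** There are absolute constants $c,\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$, $\varepsilon>0$, $\delta\le1/(2n)$ and $\Lambda=\varepsilon+\log d$, and suppose that $d\ge\max\{\Lambda\alpha^{-16},\,n\alpha^{-2}\}$. Let $\mathcal X$ and $\mathcal Y$ be the unit ball. If an algorithm has $(\varepsilon,\delta)$-private iterates and population weak duality gap at most $\alpha$ on every instance, then
$$Q\ \ge\ \frac{c}{\alpha^2\log^4(1/\alpha)}\sqrt{\frac d\Lambda}\,.$$

*The instance.* We work on balls of radius $\sqrt N$ and rescale at the end. Let $m=\lfloor d/3\rfloor$, and split the coordinates as $\mathbb R^d=K\oplus V\oplus R$ with $\dim K=N$, $\dim V=m$ and $\dim R\ge m$. We call the basis vectors $\mathbf k_1,\dots,\mathbf k_N$ of $K$ the *keys*.

A sample $\xi$ consists of *tags* $\theta_1,\dots,\theta_N$ and *wall vectors* $a_1,\dots,a_{2^m}$, all independent $\mathcal N(0,I_V/m)$. It assigns to a point $x$ the position
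$$p_\xi(x)=\Big(x^K,\ (\langle\theta_i,x^V\rangle)_{i\le N},\ \max_r\langle a_r,x^V\rangle\Big).$$
For an orthogonal matrix $U$, define
$$f(x,y;\xi)=\Phi\big(p_\xi(U^\top x),\,p_\xi(U^\top y)\big).\tag{2}$$
If some vector of $\xi$ has norm above 3, we call $\xi$ *irregular* and set its loss to zero. By Lemma 2, every loss is convex-concave and $Ch$-Lipschitz.

In $x$, the oracle returns $U(g^z,\sum_ig^b_i\theta_i+g^wa,0)$. Here $g$ is the minimum-norm subgradient of $\Phi$ in its first argument, and $a$ is the first maximizing wall vector. The answer in $y$ is defined by antisymmetry.

*Proof Sketch.* Draw $U$ uniformly, and split the run into epochs of $\tilde\Theta(\sqrt{d/\Lambda})$ calls, one for each block of $h$ keys. While the queries are confined, Lemma 3 shows that a current key appears only in the combination $\theta_i+c_i\mathbf k_i$. Privacy prevents a query from correlating with any one tag or wall vector by more than about $\|x^V\|\sqrt{\Lambda/d}$. Within an epoch, the $i$-th key coordinate therefore stays a small multiple of $c_i\|x^V\|$. The wall height is at least $\|x^V\|/2$, so this restores (1). The algorithm gains at most $h$ keys per epoch. The full proof is in Appendix B. ∎

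The algorithm of [8] runs noisy minibatch SGDA on disjoint parts of the data, so it has private iterates. In the standard setting with $d\ge n$, it attains a near-optimal strong gap with $O(n^2/\sqrt d)$ gradients [8, Section 4.1]. Taking $\alpha=(\sqrt d/n)\log^{C_0}n$ in Theorem 1 gives the matching bound.

**Corollary 1.** In the standard setting with $n^{16/9}\le d\le n^{2-\nu}$, the gradient complexity of attaining a near-optimal weak or strong gap with private iterates is $\tilde\Theta(n^2/\sqrt d)$.

**Remark 1.** In the same range, Theorem 1 shows that $\tilde O(n)$ calls leave a gap of $\tilde\Omega\big((\sqrt d/n)^{1/2}\big)$, the square root of the optimal rate. The theorem also covers large $\varepsilon$. In this range, near-linear time at gap $\alpha=\tilde\Theta(\sqrt d/n)$ requires the iterates to have privacy parameter $\varepsilon=\tilde\Omega(\alpha^{-2})$.

**Remark 2.** A wall alone does not appear to be enough. The overview in [12] uses the loss
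$$\max\Big\{\max_{k\le k_0}|\langle x,X_k\rangle-\alpha|,\ \|P_Vx\|\Big\}.$$
Take $k_0\asymp\alpha^{-2}$ orthonormal vectors $X_k\perp V$ and $d\gg k_0\log k_0$. At a tiny Gaussian point, the subgradient is $-X_k$ for a uniformly random $k$. A rescaled noisy average of $\tilde O(\sqrt d/\alpha)$ such answers gives the minimizer up to an error of small constant norm, which is much smaller than $\alpha$ along each $X_k$. Then $O(\log(1/\alpha))$ noisy steps with batches of size $O(\sqrt d)$ shrink the error in $V$ to a small multiple of $\alpha$. We have not been able to reconcile this calculation with the bound stated in [12]. None of our results depends on it.

### 4.2 A Superlinear Bound in Moderate Dimension

A direct sum of independent copies of (2) reaches every dimension in which the privacy term polynomially dominates $1/\sqrt n$.

**Theorem 2.** In the standard setting with $n^{1+\nu}\le d\le n^{16/9}$, there is a domain $\mathcal X=\mathcal Y$ on which every algorithm with a private schedule and a near-optimal weak gap makes $\tilde\Omega\big(n(d/n)^{1/7}\big)$ calls.

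### 4.3 A Separation for Smooth Convex-Concave Functions

**Theorem 3.** For algorithms with a private schedule, Theorem 1 remains true if privacy and accuracy are required only for losses with $\alpha^{-10}$-Lipschitz gradients.

For $\ell$-smooth losses, phased output perturbation with an accelerated variance-reduced solver attains a near-optimal weak gap with $\tilde O(n+\sqrt n\,\ell/\mu)$ gradients. In the standard setting its regularization parameter satisfies $\mu\ge\sqrt d/n$ [7, Section 4.2]. Take $\ell=(n/\sqrt d)^{10}$ and $n^{21/11}\le d\le n^{2-\nu}$. That method then uses $\tilde O(n)$ gradients, while every method with a private schedule needs $\tilde\Omega(n^2/\sqrt d)$.

## 5 Conclusion

We determined, up to logarithmic factors, the high-dimensional gradient complexity of nonsmooth DP-SMO with private iterates. In that regime, no choice of noise correlation, momentum or sampling improves polynomially on noisy SGDA. We did not settle the case in which only the output is private, or the case $d\le n$. In the regime of Corollary 1, any near-linear algorithm must query points that would violate privacy if they were released.

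## A A Game That Reveals Its Coordinates Slowly

**Proof of Lemma 2.** The cost $H$ is jointly convex in $(\pi,e,p)$, coercive in $e$ and nondecreasing in $w$, and its constraints are linear. Hence the minimum defining $\bar H$ is attained, and $\bar H$ is jointly convex.

A change in $z$ or $\pi$ can be absorbed into $e$ without changing $r$. This gives the continuity of $\bar H$ and the stated Lipschitz bound. Maximizing over $\pi'$ and then minimizing over $\pi$ preserves convexity, monotonicity in $w$ and the Lipschitz bound. Antisymmetry follows from the minimax theorem and $\mathsf G(\pi,\pi')=-\mathsf G(\pi',\pi)$.

At $p^*$, the second player can play $N$ with no overdraft. The mask then vanishes, and the cost is $A+4\tau N\le A+1/64$. Against this strategy, $\mathsf G=1-\pi_N-2\pi_\infty$. With $t=(e_N^2+\pi_\infty^2/8)^{1/2}$, we obtain
$$\Phi(p,p^*)\ge\min_{\text{feasible }(\pi,e)}\Big[1-\pi_N-3\pi_\infty+A\big(\sqrt{1+t^2}-1\big)\Big]-\tfrac1{64}.$$
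By the Cauchy–Schwarz inequality, $|e_N|+3\pi_\infty\le9t$. Moreover,
$$A\big(\sqrt{1+t^2}-1\big)-9t\ \ge\ \sqrt{A^2-81}-A\ \ge\ -\tfrac1{64}.$$
The first bound follows from $\pi_N\le1$. If $z_N\le\tau/4$, feasibility gives $\pi_N\le e_N+\tau/2$, so $\Phi(p,p^*)\ge1-\tau/2-1/32\ge15/16$. ∎

**Proof of Lemma 3.** Let $(\pi,\pi')$ be a saddle point, with optimal overdrafts $e,e'$. Then $(\pi,e)$ minimizes $\mathsf G(\pi,\pi')+H(\pi,e;p)$ subject to $r\le0$. Every statement below also holds with the players exchanged.

We have $e\ge0$, since raising a negative $e_i$ to zero preserves feasibility and lowers the cost. Let $\varrho$ be the value of the square root in $H$, and let $\sigma=A/\varrho$.

*Step 1: two exchanges.* Suppose $s_i>0$ for some $i\ge1$, and choose $u\in[i,N]$ with $\pi_u>0$.

Moving mass from $u$ to $\infty$ increases neither $\mathsf G$ nor any finite tail. Optimality gives $\sigma\pi_\infty/8\ge1$, so $\sigma\ge8$ and $w_+\le\varrho\le A/8$.

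Next, move mass from $u$ to $i-1$ and lower $e_i$ by the same amount. No coordinate of $r$ increases. The term $\mathsf G$ grows at rate at most $2s'_{i-1}$, and the sum of tails decreases at rate at least 1. Altogether,
$$s_i>0\quad\Longrightarrow\quad \sigma\ge8,\qquad w_+\le A/8,\qquad \sigma e_i+4\tau\le2s'_{i-1}.\tag{3}$$

*Step 2: geometric decay.* We claim that $s_{i_0+l},s'_{i_0+l}\le2^{-l}$ for $0\le l\le h$. This is trivial for $l=0$. Let $i=i_0+l$ with $l\ge1$ and $s_i>0$. By (1) and (3), $|z_i|\le2^{-l}/4$. By (3) and induction, $e_i\le s'_{i-1}/4\le2^{-l}/2$. Hence $s_i\le z_i+e_i+\tau/4\le2^{-l}$.

*Step 3: later coordinates are inactive.* For $i>i_0+h$ we have $s'_{i-1}\le\tau$, so (3) forces $s_i=0$. Thus $r_i\le-3\tau/16$. For every index, $c_i\ge4\tau$, so $|b_i|/c_i\le\tau/(32N)$. Since $o_i\le\tau/8$,
$$r_i<0\quad\text{and}\quad c_i(r_i+o_i)-b_i<0\qquad(i>i_0+h).\tag{4}$$

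*Step 4: the hard constraints in the block are slack.* Suppose that $r_i=0$ for $i=i_0+l$ with $l\in[h]$. Then
$$r_i+o_i-b_i/c_i\ \ge\ o_i-\tau/(32N)\ >\ 0.$$
For an earlier index of the same level, this quantity is at most $o_i-3\tau/(32N)$. For a later index it is negative by (4). So $i$ is the unique maximizer in the level-$l$ term of the mask, and that term is positive.

Increasing $e_i$ therefore changes the objective at rate $\sigma e_i-c_i$, which must be nonnegative. If $s_i>0$, then (3) and Step 2 give $\sigma e_i<2s'_{i-1}\le c_i$. If $s_i=0$, then $e_i\le|z_i|$, and (1) gives $\sigma e_i\le2^{-l}(1+w_+)/\varrho<c_i$. Both cases are contradictory, so $r_i<0$.

*Step 5: conclusion.* Let $\Delta$ change only the pairs $(z_i,b_i)$ with $i>i_0$, subject to $c_i\Delta z_i+\Delta b_i=0$ for $i\le i_0+h$. By Steps 3 and 4, for small $\Delta$ the pair $(\pi,e)$ remains feasible at $p+\Delta$ with the same cost. Hence $\Phi(p\pm\Delta,p')\le\Phi(p,p')$. Every subgradient is therefore orthogonal to all such $\Delta$, which is the claim. ∎

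## B Lower Bounds for Differentially Private Stochastic Minimax Optimization

Let $\kappa$ be a small absolute constant, and let $c_0$ be sufficiently small in terms of $\kappa$. The constants $C$ below depend on neither. Set
$$\gamma=\sqrt{20\Lambda/m},\qquad q=\Big\lfloor\frac{\kappa}{(h+4)\gamma}\Big\rfloor,\qquad\bar q=(h+4)q,\qquad Q_\star=q\Big\lfloor\frac{N-1}h\Big\rfloor,$$
and assume
$$\gamma N^4\le c_0,\qquad nN\le c_0d.\tag{5}$$

**Proposition 1.** Assume (5), and draw $U$ uniformly at random. Suppose an algorithm with private iterates makes $Q<Q_\star$ calls on the instance (2). With probability at least $0.99-n\delta$, the $N$-th key coordinates of $U^\top\tilde x$ and $U^\top\tilde y$ are both at most $\tau/16$.

We treat the output as one more call, on sample 1, so there are $T=Q+1\le Q_\star$ calls. The choice of parameters gives
$$\gamma\bar q\le\kappa,\qquad\gamma(\bar q+T)\le N\le\sqrt{\bar q},\qquad \bar q+T+nN+\log d\le Cc_0m.\tag{6}$$

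All vectors below are in rotated coordinates, that is, multiplied by $U^\top$. Call $t$ has the two points $x_{2t-1},x_{2t}$, and we write $v_s=x_s^V$. An *epoch* consists of $q$ consecutive calls. Put $i_0(t)=h(\lceil t/q\rceil-1)$. At call $t$, a key or tag of index $i$ is *old* if $i\le i_0(t)$, and *current* if $i_0(t)<i\le i_0(t)+h$.

We use two families of subspaces of $V$:

- $\mathcal S_t$ is spanned by $v_1,\dots,v_{2t}$ and the old tags of all $n$ samples.
- For each epoch, $E$ is spanned by the $v_s$ of earlier epochs and the old tags of all $n$ samples.

Thus $E\subseteq\mathcal S_t$ for every call $t$ of that epoch. Neither family refers to the sample indices, which may be secret. By (6), all these subspaces have dimension at most $m/10$.

### B.1 Supporting Lemmas

Let $a_j(s)$ be the first wall vector of sample $j$ that maximizes the inner product with $v_s$. An *atom* is a tag or a vector $a_j(s)$. A *fingerprint* of an atom $a$ is a vector $\zeta=P_{\mathcal S^\perp}a$ of one of two kinds:

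- $a=a_j(s)$, and $\mathcal S$ is one of the subspaces above that has $v_s$ among its generators;
- $a$ is a tag that is current at call $t$, and $\mathcal S=\mathcal S_t$.

**Lemma 4.** With probability at least $1-n\delta-1/d$, all samples are regular and the following hold.

1. Every fingerprint $\zeta$ of an atom $a$ satisfies $\|\zeta\|^2\ge3/4$, $\ |\langle\zeta,v_s\rangle|\le\gamma\|v_s\|$ for all $s$, and $|\langle\zeta,a'\rangle|\le6\gamma$ for all atoms $a'\ne a$.
2. For all $s$, every tag satisfies $|\langle\theta,v_s\rangle|\le\gamma\|v_s\|$, and every $j$ satisfies $\langle a_j(s),v_s\rangle\ge\|v_s\|/2$.

*Proof.* A sample is irregular with probability at most $(2^m+N)e^{-2m}\le e^{-m}$. It therefore suffices to prove the statements with $2\gamma\|a'\|$ in place of $6\gamma$.

Fix $U$ and $j$. The statements about the fingerprints, tags and wall vectors of sample $j$ form an event determined by $S$ and the query points. By Lemma 1, we may bound its failure probability in the run on $S^{(j)}$. Condition on the points of that run and on the other samples. Then $\xi_j$ retains its original Gaussian law.

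The tag bound in part 2 is a Gaussian tail bound. The wall bound fails with probability at most $(1-e^{-m/4})^{2^m}\le e^{-m}$.

A current tag is independent of $\mathcal S_t$ and of all other atoms. Part 1 for its fingerprint thus follows from Gaussian and $\chi^2$ tail bounds.

For $a=a_j(s)$, condition on all tags and on the projections of the wall vectors of sample $j$ onto $\mathcal S$. This fixes the index of $a$ and leaves $\zeta\sim\mathcal N(0,P_{\mathcal S^\perp}/m)$. The same tail bounds apply, except when $a'=a_j(s')$ comes from the same sample.

In that case, let $u$ be the unit vector along $P_{\mathcal S^\perp}v_{s'}$, or zero if this projection vanishes. A Gaussian tail bound gives $|\langle\zeta,u\rangle|\le\gamma$. Conditioning also on the inner products of the wall vectors with $u$ fixes the index of $a'$. If the two indices differ, then $\zeta-\langle\zeta,u\rangle u$ is still Gaussian and is independent of $a'$. A second tail bound gives $|\langle\zeta,a'\rangle|\le2\gamma\|a'\|$.

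Each inequality fails with probability at most $4e^{-m\gamma^2/2}=4e^{-10\Lambda}$. There are at most $d^6$ inequalities over all $j$. Applying Lemma 1 once for each $j$, the total failure probability is at most $n\delta+4d^6e^{\varepsilon-10\Lambda}+ne^{-m}\le n\delta+1/d$. ∎

**Lemma 5.** Let $\Xi$ have columns $\eta_1,\dots,\eta_r\in V$ adapted to a filtration, where $r+\log d\le m$. Suppose each column is, given the past, a centered Gaussian with covariance at most $I/m$. Let $B$ be a subspace known at time zero. With probability at least $1-d^{-3}$,
$$\|\Xi\|\le C,\qquad\|P_B\Xi\|\le C\sqrt{\frac{r+\dim B+\log d}m}\le C\gamma\sqrt{r+\dim B},$$
and the off-diagonal part of $\Xi^\top\Xi$ has norm at most $C\gamma\sqrt r$.

*Proof.* For fixed unit vectors $u\in B$ and $\lambda\in\mathbb R^r$, the martingale $\sum_i\lambda_i\langle u,\eta_i\rangle$ is sub-Gaussian with variance proxy $1/m$. A union bound over $1/4$-nets bounds $\|P_B\Xi\|$. The case $B=V$ gives $\|\Xi\|\le C$.

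For fixed unit vectors $\lambda,\mu\in\mathbb R^r$, put $y_i=\sum_{i'<i}\mu_{i'}\eta_{i'}$. The martingale $\sum_i\lambda_i\langle\eta_i,y_i\rangle\mathbf 1\{\|y_i\|\le C\}$ has variance proxy $C^2/m$, and all its indicators equal 1 when $\|\Xi\|\le C$. Another union bound over nets controls the strictly triangular part of $\Xi^\top\Xi$. ∎

### B.2 A Tight Bound for Nonsmooth Convex-Concave Functions

**Proof of Proposition 1.** Say that call $t$ is *good* if both of its positions are $i_0(t)$-confined. Since $i_0(T)+h<N$, it suffices to show that all calls are good. In Steps 1–3 we use formula (2) even for irregular samples. This does not change the run on the event of Lemma 4.

*Step 1: revealing the rotation.* Let $\mathcal K_s$ be the span of $x_1,\dots,x_{s-1}$ and of the vectors returned by calls completed before $x_s$ is chosen. Condition on the data, the coins and the interaction so far. Then $U$ is determined on $\mathcal K_s$ and is a uniformly random isometry on $\mathcal K_s^\perp$.

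We may therefore generate $U$ as the run proceeds. The component of $x_s$ orthogonal to $\mathcal K_s$, if there is one, points along $P_{\mathcal K_s^\perp}\omega_s$. Here $\omega_s\sim\mathcal N(0,I_d/m)$ is independent of the data and the past. The images of new components of answers are drawn using further independent randomness. Thus
$$x_s\in\mathcal K_s+\mathbb R\,\omega_s.\tag{7}$$

By standard Gaussian bounds and (6), the following hold with probability at least $1-1/d$:

- $\|\omega_s^V\|^2\ge0.9$ and $|\langle\omega_s,\mathbf k_i\rangle|\le\gamma$ for all $s,i$;
- the matrix with columns $\omega_1^R,\dots,\omega_{2T}^R$ has least singular value at least $1/2$.

*Step 2: revealing the data.* At the start of an epoch, reveal all old tags. At call $t$, after its points are generated, reveal the projections of all data vectors onto $\mathcal S_t$. This determines whether the call is good. If it is not, stop.

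If it is good and uses sample $j$, *expose* $a_j(2t-1)$, $a_j(2t)$ and the $h$ current tags of sample $j$. By Lemma 3, this determines the answer. Its two vectors lie in the span of
$$\text{old keys},\qquad\text{old tags},\qquad a_j(2t-1),\ a_j(2t),\qquad\theta_{j,i}+c_i\mathbf k_i\ \ (i\text{ current}).\tag{8}$$

For an atom $a$ first exposed at call $t$, let $\zeta_a=P_{\mathcal S_t^\perp}a$. Every revelation is a linear function of the Gaussian data, chosen using the past. By induction, the unrevealed components remain independent Gaussians. In particular, $\zeta_a\sim\mathcal N(0,P_{\mathcal S_t^\perp}/m)$ given the past.

The vectors $\omega_s^V$ and $\zeta_a$ of one epoch, listed in order and padded with zeros, therefore form a matrix $\Xi$ with $\bar q$ columns to which Lemma 5 applies.

*Step 3: wall vectors from earlier epochs.* Fix an epoch. Let $G$ be the span of $E$ and the wall vectors exposed in earlier epochs. Let $Y$ have one column $P_{E^\perp}a$ for each of these distinct vectors; there are at most $2T$ of them.

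Write $G=E\oplus B_0\oplus B_1$. Here $B_0$ is spanned by the left singular vectors of $Y$ with singular values in $(0,2^{-1/2})$, and $B_1$ by those with singular values at least $2^{-1/2}$. These subspaces are known at the start of the epoch. Apply Lemma 5 to $G$, $B_0$ and $B_1$ in every epoch.

From now on, assume these conclusions, those of Step 1 and those of Lemma 4. They hold together with probability at least $0.99-n\delta$. The rest of the proof is deterministic.

The columns of $Y$ are fingerprints. So $Y^\top Y$ has diagonal entries at least $3/4$, and its off-diagonal part has Frobenius norm at most $12\gamma T$. By Weyl's inequality, each eigenvalue of $Y^\top Y$ below $1/2$ requires an eigenvalue of the off-diagonal part below $-1/4$. Using (6),
$$\dim B_0\le C\gamma^2T^2\le C\bar q,\qquad\|P_{B_1}u\|\le\sqrt2\,\|Y^\top u\|\quad\text{for all }u.\tag{9}$$

*Step 4: new atoms have small coefficients.* Suppose all calls before $t$ are good, and let $x$ be one of the two points of call $t$. Call an atom *new* if it was first exposed in this epoch before call $t$. By (7) and (8),
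$$x=x^{\rm old}+\sum_s\lambda_s\omega_s+g^{\rm old}+\sum_{a\text{ new}}\beta_a\hat a.\tag{10}$$
The terms are as follows:

- $x^{\rm old}$ is a linear combination of points from earlier epochs;
- $s\le2t$ ranges over the points of this epoch;
- $g^{\rm old}$ is a linear combination of old keys, old tags and wall vectors exposed in earlier epochs;
- $\hat a=a$ for a wall vector, and $\hat\theta_{j,i}=\theta_{j,i}+c_i\mathbf k_i$ for a tag.

Let $v=x^V$, and let $\Omega$ have the columns $\omega_s^V$. Projecting (10) onto $V$ gives
$$v=\phi+\Omega\lambda+\sum_{a\text{ new}}\beta_aa,\qquad\phi\in G.\tag{11}$$

Put $\Sigma=\|v\|+\|\beta\|_1$. Step 1, Lemma 5 and (6) give $\|\Omega\lambda\|\ge0.9\|\lambda\|$ and $\|P_G\Omega\|\le0.4$. Projecting (11) onto $G^\perp$ yields $\|\lambda\|\le6\Sigma$. It follows from (11) that $\|\phi\|\le C\Sigma$.

The component of $\phi$ in $B_1$ is much smaller. By Lemma 4, $\|Y^\top v\|\le\gamma\sqrt{2T}\|v\|$, and $\|Y^\top a\|\le6\gamma\sqrt{2T}$ for each new atom $a$. Combining these bounds with (9), (11) and Lemma 5 gives
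$$\|P_{B_1}\phi\|\le C\gamma\sqrt{\bar q+T}\,\Sigma .$$

Each $\zeta_a$ with $a$ new is orthogonal to $E$. By the Cauchy–Schwarz inequality, Lemma 5, (9) and (6),
$$\begin{aligned}
\sum_{a\text{ new}}|\langle\phi,\zeta_a\rangle|&\le\sqrt{\bar q}\,\big(\|P_{B_0}\Xi\|\,\|\phi\|+\|P_{B_1}\Xi\|\,\|P_{B_1}\phi\|\big)\\
&\le C\big(\gamma\bar q+\gamma^2\sqrt{\bar q}\,(\bar q+T)\big)\Sigma\ \le\ C\gamma\bar q\,\Sigma .
\end{aligned}$$
The off-diagonal bound in Lemma 5 similarly gives $\sum_a|\langle\Omega\lambda,\zeta_a\rangle|\le C\gamma\bar q\,\Sigma$.

Now take the inner product of (11) with $\zeta_a$. Since $\langle a,\zeta_a\rangle=\|\zeta_a\|^2$, Lemma 4 gives
$$\tfrac34|\beta_a|\le\gamma\|v\|+6\gamma\|\beta\|_1+|\langle\phi,\zeta_a\rangle|+|\langle\Omega\lambda,\zeta_a\rangle|.$$
Summing over the at most $\bar q$ new atoms yields $\|\beta\|_1\le C\kappa(\|v\|+\|\beta\|_1)$. For small enough $\kappa$,
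$$\|\beta\|_1\le\frac{\|v\|}{32A}.\tag{12}$$

*Step 5: call $t$ is good.* By (7), the first two terms of (10) equal $\sum_{s\le2t}\lambda'_s\omega_s$ plus a linear combination of answers from earlier epochs. Those answers vanish on $R$ and on all keys of index above $i_0=i_0(t)$. Hence $x^R=\sum_s\lambda'_s\omega_s^R$, and Step 1 gives $\|\lambda'\|\le2\|x\|\le2\sqrt N$. By (5) and (6),
$$\Big|\sum_s\lambda'_s\langle\omega_s,\mathbf k_i\rangle\Big|\le2\sqrt N\cdot\gamma\sqrt{2T}\le3N\sqrt\gamma\le\frac\tau{2A}.$$

Let $(z,b,w)$ be the position of $x$ for the queried sample. From (10), (12) and Lemma 4,
$$|z_{i_0+l}|\le\frac{2^{-l}}A\Big(\frac12+\frac{\|v\|}8\Big)\ \ (l\in[h]),\qquad|z_i|\le\frac\tau{2A}\ \ (i>i_0+h),\qquad\|b\|_\infty\le\gamma\sqrt N\le\frac{\tau^2}{16N}.\tag{13}$$
Lemma 4 also gives $w\ge\|v\|/2$, so (13) implies (1). Thus call $t$ is good, and the proposition follows by induction on $t$. ∎

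**Proof of Theorem 1.** Let $N=\lfloor c_1/(\alpha^2\log^2(1/\alpha))\rfloor$ for a small constant $c_1$. The hypotheses on $d$ imply (5). Suppose that $Q<Q_\star$.

In the original coordinates, let $x^*=U(\mathbf 1,0,0)$. Its position is $p^*$ for every sample. By Lemma 2, $F(x,x^*)\ge-1/32$ for all $x$. Since a sample is regular with probability at least $0.99$, we also have $F(x,x^*)\ge0.9$ whenever the $N$-th key coordinate of $U^\top x$ is at most $\tau/16$.

The event in Proposition 1 has probability at least $0.4$. By antisymmetry,
$$\mathbb E\big[F(\tilde x,x^*)-F(x^*,\tilde y)\big]\ge2\big(0.4\cdot0.9-\tfrac1{32}\big)>0.6.\tag{14}$$
Some fixed $U$ satisfies the same inequality. For that $U$ the point $x^*$ is deterministic, so the weak gap exceeds $0.6$.

The rescaled loss $f(\sqrt Nx,\sqrt Ny;\xi)/(Ch\sqrt N)$ is 1-Lipschitz on the unit balls. Its gap exceeds $0.6/(Ch\sqrt N)$, which is larger than $\alpha$ when $c_1$ is small. This contradicts the accuracy assumption. Hence $Q\ge Q_\star\ge cN/(h^2\gamma)$, which is the stated bound. ∎

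### B.3 A Superlinear Bound in Moderate Dimension

**Proof of Theorem 2.** Let $\rho=d/n\ge n^\nu$, and set
$$d_0=\lfloor\rho^{16/7}\rfloor,\qquad J=\lfloor d/\rho^{16/7}\rfloor\ge1,\qquad N=\Big\lfloor\frac{\rho^{2/7}}{\log^{2C_0+4}n}\Big\rfloor,\qquad n_0=\min\{n,\lceil100n/J\rceil\}.$$
Then $n_0\le C\rho^{9/7}$, and (5) holds for $(d_0,n_0,N)$ when $n$ is large. Let $Q_\star$ refer to these parameters.

Take the domain to be a product of $J$ balls of radius $\sqrt N$ in $\mathbb R^{d_0}$, with any remaining coordinates fixed at zero. Each factor carries a copy of (2) with an independent rotation. A sample consists of a uniformly random label $\iota\in[J]$ and a sample of copy $\iota$, and its loss depends only on factor $\iota$. The population loss is the average of the $J$ population losses.

Suppose that $Q\le JQ_\star/100$. For each $\iota$, define a single-copy algorithm on $n_0$ samples as follows. It draws the labels and all other copies itself, simulates the given algorithm, and outputs the $\iota$-th factor of the result. It aborts and outputs zero if label $\iota$ occurs more than $n_0$ times, or if a $Q_\star$-th call to copy $\iota$ is requested. It pads its run to $Q_\star-1$ calls with queries at the origin.

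Given the labels, its query points and output are a function of the original schedule. Hence it has private iterates. By Markov's inequality, its abort probability averaged over $\iota$ is at most $0.02$. By Proposition 1, both original outputs have a small last key coordinate in factor $\iota$ with probability at least $0.4$, on average over $\iota$. Thus (14) holds for the direct sum.

The domain has radius $\sqrt{NJ}$. After rescaling, the gap on some instance is at least
$$\frac c{h\sqrt{NJ}}>\frac{\sqrt d}n\log^{C_0}n,$$
which is not near-optimal. Therefore $Q>JQ_\star/100=\tilde\Omega(JN\sqrt{d_0})=\tilde\Omega(n\rho^{1/7})$. ∎

### B.4 A Separation for Smooth Convex-Concave Functions

**Proof of Theorem 3.** We make two changes to the instance.

First, replace the wall vectors by an $m\times m$ matrix $\Gamma$ with independent $\mathcal N(0,1/m)$ entries, and use the wall height
$$w=\sqrt{1+\|\Gamma x^V\|^2}-1.$$
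A sample is regular if $\|\Gamma\|\le3$ and all its tags have norm at most 3. This fails with probability at most $e^{-cm}$.

Second, replace $\Phi$ by its average $\tilde\Phi$ over independent uniform perturbations of all its arguments in $[-\varsigma,\varsigma]$, where $\varsigma=\tau^2/(16AN)$. Averaging preserves convexity, antisymmetry, monotonicity in $w$ and the Lipschitz bound. It changes values by less than $0.01$.

The gradient of $\tilde\Phi$ is Lipschitz with constant $Ch\sqrt N/\varsigma\le ChN^{3.5}$. The position map is $C\sqrt N$-Lipschitz, and $w$ has a bounded Hessian. So the loss has a $ChN^{4.5}$-Lipschitz gradient. After rescaling, this constant becomes $CN^5\le\alpha^{-10}$.

It remains to verify Proposition 1 for this instance. For each sample $j$, apply Gram–Schmidt to the vectors $\Gamma_jv_s$, where $s$ runs in order over the points queried on sample $j$. For each resulting unit vector $u$, take $\Gamma_j^\top u$ as a wall atom. A call creates at most two such atoms, and the gradients of $w$ lie in the span of those created so far. The atoms are determined by the data and the schedule, so Lemma 1 applies to events about them.

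*Lemma 4.* Condition on the schedule of the run on $S^{(j)}$, on the other samples and on all tags. Let $\mathcal S$ be one of the subspaces whose generators include the point that created $u$, and condition on $\Gamma_jP_{\mathcal S}$. This fixes $u$. The fingerprint $P_{\mathcal S^\perp}\Gamma_j^\top u$ is then $\mathcal N(0,P_{\mathcal S^\perp}/m)$ and is independent of $(I-uu^\top)\Gamma_j$. Under this conditioning, every other wall atom of sample $j$ is a function of the latter matrix. Part 1 therefore follows from the same tail bounds. In part 2, the wall bound is replaced by the $\chi^2$ bound $\|\Gamma_jv_s\|\ge\|v_s\|/2$.

*Steps 1–4.* At call $t$, reveal $\Gamma_jP_{\mathcal S_t}$ for all $j$, and expose the atoms created by the call. The unrevealed part of $\Gamma_j$ remains Gaussian on $\mathcal S_t^\perp$ and on the orthogonal complement of its earlier vectors $u$. Thus each $\zeta_a$ has the same conditional law as before. An answer may now also involve previously exposed wall atoms of its sample, which (10) already allows. Steps 3 and 4 are unchanged.

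*Step 5.* We again obtain (13). Now $w\ge\|v\|/2-1$, so its first bound is at most $2^{-l}(3/4+w/4)/A$. Consequently, (1) holds throughout the cube of radius $\varsigma$ around each position. We use this property as the definition of a good call. The gradient of $\tilde\Phi$ is then an average of subgradients that satisfy Lemma 3, so it satisfies the same linear relations.

The proof of Theorem 1 now applies, with $0.5$ in place of $0.6$ in (14). ∎
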